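# A Myhill-Nerode Theorem and a Learning Algorithm for Nondeterministic One-Clock Timed Automata

Claude

*Autonomous unpublished manuscript*

We prove a Myhill-Nerode theorem for nondeterministic one-clock timed automata (NOTAs), a class that can be neither determinized nor complemented. A timed language is recognized by a NOTA if and only if it is a union of one-clock cells and has finite index. Finite index means that each clock value carries an equivalence on suffixes with a bounded number of classes, and that no prefix distinguishes two suffixes which are equivalent at the ages of all its recent events. The equivalences need not be congruences. The proof gives every such language a canonical one-clock automaton built from residuals. It also shows that, for a given maximum constant, it is decidable whether an alternating one-clock automaton or a formula of metric temporal logic is equivalent to a NOTA. We then present an active learning algorithm for all NOTAs. It submits only one-clock hypotheses, and makes polynomially many queries when the canonical automaton has bounded depth. Finally, we prove that an exponential dependence on the depth is unavoidable.

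Additional Key Words and Phrases: active learning, timed automata, Myhill-Nerode theorem, residual languages, well-quasi-orders

## 1 INTRODUCTION

In Angluin's minimally adequate teacher (MAT) framework [5], a learner identifies an unknown language through membership and equivalence queries. Algorithms in this framework usually rest on a Myhill-Nerode theorem. Such a theorem describes the states of an automaton in terms of its language, and so tells the learner what to observe.

For timed automata [2], this approach has mostly been confined to deterministic models. An, Zhan, Zhan and Zhang [4] took a step towards nondeterminism. They considered real-time automata, whose single clock is reset on every transition, and gave a Myhill-Nerode theorem, a canonical residual automaton and a learning algorithm. They left open the extension to *nondeterministic one-clock timed automata* (NOTAs), in which each transition may or may not reset the clock. This is a natural boundary for exact learning, since language equivalence is decidable for one clock [24] and undecidable for two [2].

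The extension meets a basic obstacle. Real-time automata can be determinized, so their languages have finitely many residuals. The residual of a word under a NOTA may instead depend on the exact times of unboundedly many of its events. Passing to sequences of guards and resets does not restore finiteness, because the sequences that guarantee acceptance may form a non-regular language (Example 3.4). There is thus no finite deterministic automaton from which to extract the nondeterministic one.

In this paper, we replace finiteness by well-quasi-ordering. We first show that a condition of finite index makes the residuals of these sequences well-quasi-ordered. We then use this order to shorten the prefix of an accepted word after every letter. An accepting run is read off backwards from the shortened prefixes, and a fixed finite set of locations serves all words.

Our contributions are the following.

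- A Myhill-Nerode theorem that characterizes the languages of NOTAs among all timed languages (Theorem 3.14).
- A canonical residual automaton with one clock for each such language (Theorem 4.2).
- Decidability of whether a NOTA with a given maximum constant recognizes an alternating one-clock specification, or lies between a timed automaton and that specification (Theorem 4.5).
- A learning algorithm for all NOTAs in the MAT framework (Theorem 5.3), with a lower bound (Theorem 6.2).

**Related work.** Characterizations of deterministic timed languages are due to Maler and Pnueli [22], Bojańczyk and Lasota [8] and Waga [27]. Doveri, Ganty and Srivathsan treat automata with integer resets [14] and, closest to our setting, deterministic one-clock automata [15]. The algebraic approach of Bouyer, Petit and Thérien [10] keeps registers in the recognizing device. Deterministic one-clock automata are learned in [3, 15, 28]. Kinoshita and Waga [20] learn alternating real-time automata, which recognize the same languages as the automata of [4]. We know of no earlier Myhill-Nerode theorem for NOTAs, and of no exact learner for them other than enumeration.

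Residual automata were introduced by Denis, Lemay and Terlutte [13] and learned by Bollig et al. [9]. Moerman and Sammartino [23] characterize and learn residual automata over data with equality, a proper subclass of the nondeterministic ones. Our Definition 3.2 is modelled on their generation condition, and our learner, like theirs, considers all prefixes up to a growing length.

Several tools are borrowed. The order on clock configurations comes from the decidability proofs in [21, 24], and time deformations are used in [8, 11]. Lemma 3.7 is an instance of canonization by Ramsey's theorem [7]. Well-quasi-orders are used to obtain finite untimed automata in [12, 16].

**Organization.** Section 2 fixes notation. Section 3 proves the Myhill-Nerode theorem. Section 4 derives the canonical automaton and the decidability results. Sections 5 and 6 give the learning algorithm and the lower bound, and Section 7 concludes.

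## 2 PRELIMINARIES

Let $\Sigma$ be a finite set of actions and $\mathbb B=\{\top,\bot\}$. We fix an integer $\kappa\ge1$. Unless stated otherwise, all automata have constants at most $\kappa$ and no silent transitions.

A *timed word* is a sequence $u=(\sigma_1,\tau_1)\cdots(\sigma_n,\tau_n)$ of actions and delays $\tau_i\in\mathbb R_{\ge0}$. The set of timed words is $\mathbb T$. The *residual* of $L\subseteq\mathbb T$ by $u$ is $u^{-1}L=\{v\mid uv\in L\}$. The *ages* of $u$ are the numbers $a_i=\tau_{i+1}+\dots+\tau_n$ for $0\le i\le n$, where $a_0$ is the age of the start. We write $\mathrm{Ages}(u)$ for the set of ages that are at most $\kappa$. It always contains $0$.

Clock values above $\kappa$ are identified with $\infty$, so the set of clock values is $V=[0,\kappa]\cup\{\infty\}$. Let $x\oplus\tau$ be $x+\tau$ if this is at most $\kappa$, and $\infty$ otherwise. The *regions* are the sets $\{c\}$ for $0\le c\le\kappa$, the intervals $(c,c+1)$ for $0\le c<\kappa$, and $\{\infty\}$, with $c$ an integer.

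**Definition 2.1 (Paths and cells).** Let $\Gamma$ be the set of triples $\alpha=(\sigma,r,b)$ of an action, a region and a reset flag $b\in\mathbb B$. For a timed action $e=(\sigma,\tau)$, there is a *step* $x\xrightarrow{\alpha,e}x'$ if $x\oplus\tau\in r$ and

$$x'=0\ \text{ when } b=\top,\qquad x'=x\oplus\tau\ \text{ when } b=\bot .$$

A *path* is a word $\gamma=\alpha_1\cdots\alpha_n\in\Gamma^*$. A timed word $u=e_1\cdots e_n$ *follows* $\gamma$ if there are steps $x_{i-1}\xrightarrow{\alpha_i,e_i}x_i$ with $x_0=0$. We then put $\mathrm{val}_\gamma(u)=x_n$. The *cell* $[\![\gamma]\!]$ is the set of timed words that follow $\gamma$.

Note that $|\Gamma|=4(\kappa+1)|\Sigma|$, that $u$ follows exactly $2^{|u|}$ paths, and that $\mathrm{val}_\gamma(u)\in\mathrm{Ages}(u)\cup\{\infty\}$. This value lies in the *final region* $\mathrm{reg}(\gamma)$. The final region is $\{0\}$ if $\gamma$ is empty or ends with a reset, and is the region of the last letter otherwise.

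**Definition 2.2 (Nondeterministic one-clock timed automata).** A NOTA is a finite automaton $\mathcal A=(Q,\Gamma,\Delta,Q_0,F)$ over $\Gamma$. Its timed language $\mathcal L(\mathcal A)$ is the union of the cells of the paths that it accepts. Such a language is a *one-clock language*.

This is the usual model, with guards split into regions. A *run* on a timed word is a sequence of transitions together with the corresponding steps of the clock. Real-time automata are the NOTAs that reset on every transition.

**Example 2.3.** Let $\Sigma=\{a\}$ and $\kappa=1$, and let $L_0$ contain the words with two events exactly one time unit apart. A NOTA guesses the first of these events and resets its clock there. No timed automaton recognizes the complement of $L_0$ [2].

**Deformations.** A *deformation* is an increasing bijection $\pi$ of $\mathbb R$ with $\pi(0)=0$ and $\pi(t+1)=\pi(t)+1$. We put $\pi(\infty)=\infty$. Every strictly increasing map from a finite subset of $(0,1)$ into $(0,1)$ extends to a deformation.

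For a prefix $u$, let $\pi u$ have the same actions and the ages $\pi(a_i)$. For a suffix $v$ whose events occur at times $t_1\le\dots\le t_m$, let $v^\pi$ have the same actions at the times $-\pi(-t_j)$. Thus $\pi$ is applied to all ages seen from the cut between $u$ and $v$, with future events having negative ages.

The difference $\pi(y)-\pi(z)$ compares with every integer as $y-z$ does. Hence $uv$ and $(\pi u)v^\pi$ follow the same paths. So do $u$ and $\pi u$, and

$$\mathrm{val}_\gamma(\pi u)=\pi(\mathrm{val}_\gamma(u)),\qquad \mathrm{Ages}(\pi u)=\pi(\mathrm{Ages}(u)).\tag{1}$$

A language $L$ is *invariant* if $uv\in L\Leftrightarrow(\pi u)v^\pi\in L$ for all $u,v,\pi$. Unions of cells are invariant. So are the languages of timed automata, alternating or not, since guards only compare time differences with integers.

**Well-quasi-orders.** A quasi-order is a *well-quasi-order* (wqo) if every infinite sequence has indices $i<j$ with $w_i\le w_j$. Every subset of a wqo has a *finite basis*, that is, a finite subset with an element below each member. Finite products and finite disjoint unions of wqos are wqos. By Higman's lemma [19], finite words over a wqo form a wqo under embedding. So do its finite subsets under *domination*, where each element of the first set must be below some element of the second.

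For a quasi-order $W$, a *$W$-configuration* is a finite set $C\subseteq V\times W$. Let $\pi C=\{(\pi(x),w)\mid(x,w)\in C\}$. We write $C'\sqsubseteq C$ if there is a deformation $\pi$ such that for each $(x,w')\in\pi C'$ there is $(x,w)\in C$ with $w'\le w$. Finite sets $W$ are ordered by equality, so for them the condition reads $\pi C'\subseteq C$.

**Lemma 2.4.**

1. *If $W$ is a wqo, then $\sqsubseteq$ is a wqo.*
2. *Let $W$ be finite and let $U_1,U_2,\dots$ be sets of $W$-configurations. There are $i<j$ such that for every $C\in U_j$ some $C'\in U_i$ satisfies $C'\sqsubseteq C$.*

*Proof.* Let $f_1<\dots<f_m$ be the nonzero fractional parts of the finite values in $C$. The *code* of $C$ is the word $E_0E_1\cdots E_m$. Here $E_0$ is a specially tagged letter holding the pairs of $C$ whose value is an integer or $\infty$, and

$$E_i=\{(c,w)\mid c\in\{0,\dots,\kappa-1\},\ (c+f_i,w)\in C\}\qquad(i\ge1).$$

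Compare pairs by equality in the first component and $\le$ in the second. Compare letters by domination, with tagged and untagged letters incomparable. An embedding of the code of $C'$ into that of $C$ gives an increasing map of fractional parts. Any deformation extending this map shows $C'\sqsubseteq C$. Part 1 now follows from Higman's lemma.

For part 2, codes are words over a finite alphabet. Let $D_i$ be the set of words that have no code of a member of $U_i$ as a scattered subword. This set is closed under subwords. Every subword-closed language is a finite union of products of *atoms* $\{E,\epsilon\}$ and $A^*$, where $E$ is a letter and $A$ a set of letters [1].

Represent $D_i$ in this way as a finite set of words over the finitely many atoms. By Higman's lemma, there are $i<j$ such that every product in $D_i$ is a subword of a product in $D_j$. All atoms contain $\epsilon$, so $D_i\subseteq D_j$. The code of any $C\in U_j$ lies outside $D_j$, hence outside $D_i$. It therefore has the code of some $C'\in U_i$ as a subword. ∎

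## 3 THE MYHILL-NERODE THEOREM FOR ONE-CLOCK LANGUAGES

The theorem for real-time languages [4, Theorem 3.7] combines a finiteness condition with closure under regions. For one clock, closure under regions becomes the requirement that $L$ be a union of cells. No regularity is demanded of this union. We give two forms of the finiteness condition.

**Definition 3.1 (Finite index).** A timed language $L$ has *finite index* if there are $N\in\mathbb N$ and equivalence relations $\approx_x$ on $\mathbb T$, one for each $x\in[0,\kappa]$ and each with at most $N$ classes, such that for all $u,v,v'$,

$$v\approx_xv'\text{ for all }x\in\mathrm{Ages}(u)\quad\Longrightarrow\quad(uv\in L\Leftrightarrow uv'\in L).$$

For instance, $L_0$ has finite index with $N=4$. The class of $v$ under $\approx_x$ records whether $v\in L_0$ and whether $v$ has an event at time $1-x$. The definition requires no compatibility with concatenation, and none between different values of $x$.

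**Definition 3.2 (Finitely generated).** A timed language $L$ is *finitely generated* if there is $\ell\in\mathbb N$ such that every residual $u^{-1}L$ is a union of residuals $s^{-1}L$ with $|s|\le\ell$ and $\mathrm{Ages}(s)\subseteq\mathrm{Ages}(u)$.

The locations of our automata will stand for residuals of paths.

**Definition 3.3 (Symbolic residuals).** The *symbolic residual* of $L$ by a path $\gamma$ is

$$Y_\gamma=\{(x,v)\in\mathrm{reg}(\gamma)\times\mathbb T\mid uv\in L\text{ for all }u\in[\![\gamma]\!]\text{ with }\mathrm{val}_\gamma(u)=x\}.$$

We write $\gamma'\preceq_L\gamma$ if $\mathrm{reg}(\gamma')=\mathrm{reg}(\gamma)$ and $Y_{\gamma'}\subseteq Y_\gamma$.

**Example 3.4.** Let $\kappa=2$. Call a word *proper* if its actions form a word $a^ib^j$, all delays are positive, the $a$'s occur at times in $(0,1)$, and the $b$'s occur at times in $(1,2)$. Let $L_1$ contain the improper words, together with the words in which some $a$ has no $b$ exactly one time unit later. A NOTA recognizes $L_1$ by guessing the fault.

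Put $\alpha=(a,(0,1),\bot)$ and $\beta=(b,(1,2),\bot)$. Then $[\![\alpha^i\beta^j]\!]\subseteq L_1$ if and only if $j<i$. So the paths whose cells lie in $L_1$ form a non-regular language, and there are infinitely many symbolic residuals $Y_{\alpha^i}$.

We first show that both finiteness conditions are necessary.

**Lemma 3.5.** *Every one-clock language is finitely generated.*

*Proof.* Let $L=\mathcal L(\mathcal A)$. Let $C(u)$ be the set of pairs $(x,q)$ of a clock value and a location that $\mathcal A$ reaches on $u$. By (1), $C(\pi u)=\pi C(u)$. With each triple $(u,x,q)$ such that $(x,q)\in C(u)$, associate the configuration

$$C(u)\ \cup\ \{(x,\bar q)\}\ \cup\ \{(y,\bullet)\mid y\in\mathrm{Ages}(u)\},$$

where $\bar q$ is a marked copy of $q$ and $\bullet$ is a new symbol. By Lemma 2.4, these configurations have a finite basis. Choose a triple for each member of the basis, and let $\ell$ bound the lengths of the words in these triples.

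Suppose $uv\in L$, and choose $(x,q)\in C(u)$ from which $v$ is accepted. Some deformation $\pi$ maps the configuration of a chosen triple $(u',x',q')$ into that of $(u,x,q)$. Put $s=\pi u'$. Then $|s|\le\ell$, $\mathrm{Ages}(s)\subseteq\mathrm{Ages}(u)$ and $C(s)\subseteq C(u)$. The marked pair forces $(\pi(x'),q')=(x,q)$, so $(x,q)\in C(s)$. Hence $v\in s^{-1}L\subseteq u^{-1}L$. ∎

**Lemma 3.6.** *A finitely generated union of cells has finite index.*

*Proof.* Let $\ell$ be as in Definition 3.2. Put $v\approx_xv'$ if $(y,v)\in Y_\gamma\Leftrightarrow(y,v')\in Y_\gamma$ for all paths with $|\gamma|\le\ell$ and both $y\in\{x,\infty\}$. The number of classes is bounded independently of $x$.

Suppose $uv\in L$ and $v\approx_xv'$ for all $x\in\mathrm{Ages}(u)$. Choose $s$ as in Definition 3.2 with $v\in s^{-1}L\subseteq u^{-1}L$. The word $sv$ lies in a cell $[\![\gamma\eta]\!]\subseteq L$, where $|\gamma|=|s|$. Let $y=\mathrm{val}_\gamma(s)$, so $y\in\mathrm{Ages}(u)\cup\{\infty\}$.

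Every $s'\in[\![\gamma]\!]$ with final value $y$ has $s'v\in[\![\gamma\eta]\!]$. Thus $(y,v)\in Y_\gamma$. It follows that $(y,v')\in Y_\gamma$, where we use $\approx_0$ if $y=\infty$. Therefore $sv'\in L$, and so $uv'\in L$. ∎

We turn to sufficiency. The first step makes the relations $\approx_x$ compatible with deformations.

**Lemma 3.7.** *Let $L$ be invariant and of finite index. There is a colouring $\chi:[0,\kappa]\times\mathbb T\to\{1,\dots,N\}$ such that*

1. *if $uv\in L$ and $uv'\notin L$, then $\chi(x,v)\ne\chi(x,v')$ for some $x\in\mathrm{Ages}(u)$;*
2. *$\chi(\pi(x),v^\pi)=\chi(x,v)$ for all $\pi,x,v$.*

*Proof.* Numbering the classes of each $\approx_x$ gives a colouring $\chi_0$ with property 1. Deformations act on pairs $p=(x,v)$ by $\pi p=(\pi(x),v^\pi)$. We need a colouring of the orbits with property 1. Each instance $(u,v,v')$ of that property concerns finitely many pairs. By compactness, it suffices to satisfy any finite set of instances. Let $P$ be the finite set of pairs that they concern.

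The *support* of $(x,v)$ is the set of nonzero fractional parts of $x$ and of the numbers $-t_j$, where the $t_j$ are the times of the events in $v$. The pair $\pi p$ depends only on the restriction of $\pi$ to the support of $p$. So, if the supports in an orbit $O$ have size $k$, then each $k$-element set $T\subseteq(0,1)$ is the support of exactly one pair $p_{O,T}\in O$.

Apply Ramsey's theorem once for each orbit meeting $P$. This gives an infinite set $H\subseteq(0,1)$ such that, for each of these orbits $O$, the colour $\chi_0(p_{O,T})$ is the same for all $T\subseteq H$ of the appropriate size. Give $O$ this colour.

Choose $\pi$ that maps the supports of all members of $P$ into $H$. The orbit of each $p\in P$ then has colour $\chi_0(\pi p)$. If $(u,v,v')$ is one of our instances, then $(\pi u,v^\pi,v'^\pi)$ is an instance too, by invariance. Since $\chi_0$ satisfies the latter, the new colouring satisfies the former. ∎

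We use this colouring to exchange one prefix for another.

**Definition 3.8 (Exchange property).** A timed language $K$ has the *exchange property* if there are a finite set $W$ and $W$-configurations $J(u,v)$, defined whenever $uv\in K$, such that

$$\pi J(u',v')\subseteq J(u,v)\quad\Longrightarrow\quad(\pi u')v\in K .$$

**Corollary 3.9.** *If $L$ is invariant and of finite index, then both $L$ and $\mathbb T\setminus L$ have the exchange property.*

*Proof.* Put $J(u,v)=\{(x,\chi(x,v))\mid x\in\mathrm{Ages}(u)\}$, and suppose $\pi J(u',v')\subseteq J(u,v)$. Every $y\in\mathrm{Ages}(\pi u')$ is $\pi(x)$ for some $x\in\mathrm{Ages}(u')$, and

$$\chi(y,v)=\chi(x,v')=\chi(y,v'^\pi).$$

By Lemma 3.7 and invariance, $(\pi u')v\in L\Leftrightarrow(\pi u')v'^\pi\in L\Leftrightarrow u'v'\in L$. ∎

The two halves of the corollary play different roles. Exchange for the complement orders the symbolic residuals.

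**Lemma 3.10.** *If $\mathbb T\setminus L$ has the exchange property, then $\preceq_L$ is a wqo on $\Gamma^*$.*

*Proof.* Let $J$ witness the property. For a path $\gamma$, let

$$U_\gamma=\bigl\{\,J(u,v)\cup\{(\mathrm{val}_\gamma(u),\bullet)\}\ \bigm|\ u\in[\![\gamma]\!],\ uv\notin L\,\bigr\},$$

where $\bullet$ is a new symbol. Given an infinite sequence of paths, pass to a subsequence with a common final region $r$. By Lemma 2.4(2), it contains a path $\gamma'$ and a later path $\gamma$ such that every member of $U_\gamma$ is above a member of $U_{\gamma'}$. We show that $Y_{\gamma'}\subseteq Y_\gamma$.

Let $x\in r$ and $(x,v)\notin Y_\gamma$. There is $u\in[\![\gamma]\!]$ with $\mathrm{val}_\gamma(u)=x$ and $uv\notin L$. Hence there are $u'\in[\![\gamma']\!]$, a suffix $v'$ with $u'v'\notin L$, and a deformation $\pi$ such that

$$\pi J(u',v')\subseteq J(u,v)\qquad\text{and}\qquad\pi(\mathrm{val}_{\gamma'}(u'))=x .$$

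By (1), the word $\pi u'$ follows $\gamma'$ with final value $x$. By exchange, $(\pi u')v\notin L$. So $(x,v)\notin Y_{\gamma'}$. ∎

**Definition 3.11 (Residual automata).** For a timed language $L$ and $d\in\mathbb N$, the NOTA $\mathcal R_d(L)$ is defined as follows.

- Its locations are the paths of length at most $d$.
- Its initial location is $\epsilon$.
- A location $\gamma$ is accepting if $[\![\gamma]\!]\subseteq L$.
- It has the transition $(\gamma,\alpha,\gamma')$ if $\gamma'\preceq_L\gamma\alpha$.

**Lemma 3.12.** *Let $(\gamma,\alpha,\gamma')$ be a transition of $\mathcal R_d(L)$, and let $x\xrightarrow{\alpha,e}x'$ with $x\in\mathrm{reg}(\gamma)$. If $(x',v)\in Y_{\gamma'}$, then $(x,ev)\in Y_\gamma$. Consequently, $\mathcal L(\mathcal R_d(L))\subseteq L$.*

*Proof.* Let $u$ follow $\gamma$ with final value $x$. Then $ue$ follows $\gamma\alpha$ with final value $x'$. Since $(x',v)\in Y_{\gamma'}\subseteq Y_{\gamma\alpha}$, we have $uev\in L$. This proves the first claim.

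Consider an accepting run on $w=e_1\cdots e_n$ with locations $\gamma_i$ and clock values $x_i$. The definition of $\preceq_L$ ensures $x_i\in\mathrm{reg}(\gamma_i)$. As $\gamma_n$ is accepting, $(x_n,\epsilon)\in Y_{\gamma_n}$. Applying the first claim backwards gives $(0,w)\in Y_\epsilon$, which means $w\in L$. ∎

Exchange for accepted words now shows that finitely many symbolic residuals suffice. We state this for two languages, for use in Section 4.

**Lemma 3.13.** *Suppose that $K$ has the exchange property, that $\preceq_L$ is a wqo, and that every word of $K$ lies in a cell contained in $L$. Then $K\subseteq\mathcal L(\mathcal R_d(L))$ for some $d$.*

*Proof.* Let $W$ and $J$ witness the exchange property of $K$. Record all the paths that a word $u$ follows in the finite set

$$P(u)=\{(\mathrm{val}_\gamma(u),\gamma)\mid u\in[\![\gamma]\!]\}.$$

For $uv\in K$, the set $J(u,v)\cup P(u)$ is a configuration over the disjoint union of $W$ and $(\Gamma^*,\preceq_L)$, which is a wqo. By Lemma 2.4(1), these configurations have a finite basis. Choose a pair $(u',v')$ for each member of the basis, and let $d$ bound the lengths of the chosen prefixes $u'$.

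*Step 1: shortening one prefix.* We claim that whenever $uv\in K$, there is a word $s$ such that

- (a) $|s|\le d$ and $sv\in K$;
- (b) for every $(x,\gamma')\in P(s)$ there is $(x,\gamma)\in P(u)$ with $\gamma'\preceq_L\gamma$.

Take a chosen pair $(u',v')$ whose configuration is below that of $(u,v)$ by means of $\pi$, and put $s=\pi u'$. Since $\pi J(u',v')\subseteq J(u,v)$, exchange gives (a). Since $P(s)=\pi P(u')$ by (1), we get (b).

*Step 2: shortening after every letter.* Let $w=e_1\cdots e_n\in K$ and $s_0=\epsilon$. For $i=1,\dots,n$, obtain $s_i$ by applying Step 1 to the prefix $s_{i-1}e_i$ and the suffix $e_{i+1}\cdots e_n$. By (a), each word $s_ie_{i+1}\cdots e_n$ is in $K$. So the construction is well defined, and $s_n\in K$.

*Step 3: reading a run backwards.* By assumption, $s_n$ lies in a cell $[\![\gamma_n]\!]\subseteq L$. This gives a pair $(x_n,\gamma_n)\in P(s_n)$ with $\gamma_n$ accepting.

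Suppose that $(x_i,\gamma_i)\in P(s_i)$ has been chosen and $i\ge1$. By (b), there is $(x_i,\gamma)\in P(s_{i-1}e_i)$ with $\gamma_i\preceq_L\gamma$. Write $\gamma=\gamma_{i-1}\alpha_i$, and let $x_{i-1}=\mathrm{val}_{\gamma_{i-1}}(s_{i-1})$. Then

$$(x_{i-1},\gamma_{i-1})\in P(s_{i-1}),\qquad x_{i-1}\xrightarrow{\alpha_i,e_i}x_i,\qquad\gamma_i\preceq_L\gamma_{i-1}\alpha_i .$$

Each $\gamma_i$ has length $|s_i|\le d$, so each $(\gamma_{i-1},\alpha_i,\gamma_i)$ is a transition of $\mathcal R_d(L)$. Finally, $P(s_0)=\{(0,\epsilon)\}$. We have therefore built an accepting run on $w$. ∎

These lemmas combine into the main result.

**Theorem 3.14 (Myhill-Nerode theorem for one-clock languages).** *For every timed language $L$, the following are equivalent.*

1. *$L$ is recognized by a nondeterministic one-clock timed automaton.*
2. *$L$ is a union of cells and is finitely generated.*
3. *$L$ is a union of cells and has finite index.*

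*In that case, $L=\mathcal L(\mathcal R_d(L))$ for some $d$.*

*Proof.* Statement 1 implies 2 by Definition 2.2 and Lemma 3.5. Statement 2 implies 3 by Lemma 3.6.

Assume 3. Then $L$ is invariant, so $L$ and its complement have the exchange property by Corollary 3.9. By Lemma 3.10, $\preceq_L$ is a wqo. Lemma 3.13 with $K=L$ gives $L\subseteq\mathcal L(\mathcal R_d(L))$ for some $d$. Lemma 3.12 gives the reverse inclusion. ∎

**Example 3.15.** Neither condition in statement 3 can be dropped. The complement of $L_0$ has finite index and is not a one-clock language.

For the other condition, let $L_2$ be $L_1$ together with all words that have different numbers of $a$'s and $b$'s. It is a union of cells. Its complement consists of the proper words whose $b$'s occur exactly one time unit after their $a$'s. Let $uv$ be such a word, where $u$ consists of the $i\ge1$ events labelled $a$. If $s^{-1}L_2\subseteq u^{-1}L_2$, then $sv\notin L_2$, so $|s|\ge i$. As $u^{-1}L_2$ is nonempty, $L_2$ is not finitely generated and is not a one-clock language.

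Yet two clocks suffice for $L_2$. Beyond $L_1$, an automaton only has to find a $b$ with no $a$ one time unit earlier. It does so by guessing the events just before and just after that earlier moment. So finite index cannot be replaced by recognizability with more clocks.

## 4 RESIDUAL ONE-CLOCK TIMED AUTOMATA

The automata $\mathcal R_d(L)$ depend only on $L$, $\Sigma$ and $\kappa$. They provide a learning target that is independent of how the teacher represents $L$.

**Definition 4.1 (Depth and canonical residual automaton).** The *depth* of $L$ is the least $d$ with $\mathcal L(\mathcal R_d(L))=L$, or $\infty$ if there is none. For this $d$, we call $\mathcal R_d(L)$ the *canonical residual automaton* of $L$.

**Theorem 4.2.** *A timed language has finite depth if and only if it is a one-clock language. In that case, $\mathcal R_d(L)$ recognizes $L$ for every $d$ that is at least the depth.*

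*Proof.* The first claim follows from Theorem 3.14. For the second, $\mathcal R_d(L)$ is a subautomaton of $\mathcal R_{d+1}(L)$, and both accept only words of $L$ by Lemma 3.12. ∎

If $L$ is a real-time language and $\gamma$ resets at every letter, then $Y_\gamma$ is the ordinary residual of any word in $[\![\gamma]\!]$, paired with the value $0$. The transition rule is then that of [4]. In general, a location may accept only part of its symbolic residual, and the canonical automaton need not have the fewest locations.

**Example 4.3.** The language $L_0$ has depth 2. Put $\alpha=(a,\{0\},\top)$, $\beta=(a,(0,1),\bot)$ and $\delta=(a,\{1\},\top)$. The locations $\epsilon,\alpha,\alpha\beta,\alpha\delta$ already accept all of $L_0$. A run waits in $\epsilon$ and moves to $\alpha$ at the first event of the chosen pair. It stays in $\alpha$ or $\alpha\beta$ while the clock is below 1, and enters the accepting location $\alpha\delta$ at the second event. No path of length at most 1 is accepting.

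We next apply the construction to specifications. An *alternating one-clock automaton* [21, 25] assigns to each location $q$, action $\sigma$ and region $r$ a positive Boolean formula over $Q\times\mathbb B$. It accepts $\epsilon$ from $(q,x)$ if $q$ is accepting. It accepts $(\sigma,\tau)v$ from $(q,x)$ if the formula for $q$, $\sigma$ and the region of $x\oplus\tau$ is true. Here $(q',\top)$ and $(q',\bot)$ stand for acceptance of $v$ from $(q',0)$ and from $(q',x\oplus\tau)$, respectively.

We use three published facts about these automata on finite words.

- They include NOTAs, are effectively closed under Boolean operations, and have decidable emptiness [21, 25].
- Inclusion of the language of a timed automaton in that of an alternating one-clock automaton is decidable [25].
- Formulas of metric temporal logic (MTL), with future modalities and pointwise semantics, translate effectively into them [25].

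Timed automata below have any number of clocks, and their guards compare single clocks with constants.

**Lemma 4.4.** *Let $L$ be recognized by an alternating one-clock automaton. Let $K$ be recognized by a timed automaton or by an alternating one-clock automaton. There is a NOTA $\mathcal A$ with $K\subseteq\mathcal L(\mathcal A)\subseteq L$ if and only if every word of $K$ lies in a cell contained in $L$.*

*Proof.* Necessity follows from Definition 2.2.

For an alternating automaton and a fixed prefix $u$, acceptance of $uv$ is a Boolean function of the acceptance of $v$ from the pairs $(q,x)$ with $x\in\mathrm{Ages}(u)\cup\{\infty\}$. Let the class of $v$ under $\approx_x$ record, for every $q$, whether $v$ is accepted from $(q,x)$ and from $(q,\infty)$. This shows finite index with $N=4^{|Q|}$. By Corollary 3.9, the language and its complement have the exchange property. In particular, $\preceq_L$ is a wqo by Lemma 3.10.

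If $K$ is given by a timed automaton, assume that it has at least one clock. For $uv\in K$, fix an accepting run. Let it be in location $q$ with valuation $\nu$ after $u$, where values above $\kappa$ are replaced by $\infty$. Put

$$J(u,v)=\{(\nu(c),(q,c))\mid c\text{ a clock}\}.$$

If $\pi J(u',v')\subseteq J(u,v)$, then the transitions chosen for $u'$ lead to $(q,\nu)$ on $\pi u'$. Thus $(\pi u')v\in K$.

So $K$ has the exchange property in both cases. By Lemmas 3.12 and 3.13, some $\mathcal R_d(L)$ is the required NOTA. ∎

**Theorem 4.5 (Decidability).** *Given automata for $K$ and $L$ as in Lemma 4.4, and an integer $\kappa\ge1$ bounding their constants, it is decidable whether some NOTA $\mathcal A$ with constants at most $\kappa$ satisfies $K\subseteq\mathcal L(\mathcal A)\subseteq L$. If so, one can be computed.*

*In particular, for such a $\kappa$, it is decidable whether an alternating one-clock automaton, a Boolean combination of NOTAs or an MTL formula is equivalent to a NOTA.*

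*Proof.* Run two searches in parallel. The first enumerates NOTAs and tests the two inclusions. The second enumerates the words $w\in K$ with rational delays, and stops if none of the $2^{|w|}$ cells containing $w$ is contained in $L$. Each cell is a one-clock language, so all these tests are effective.

Suppose that the first search never stops. By Lemma 4.4, some word of $K$ lies in no cell contained in $L$. A deformation makes its delays rational, keeps it in $K$, and preserves the paths that it follows. So the second search stops. By the same lemma, the two searches cannot both succeed. For the last claim, take $K=L$. ∎

The number of locations of $\mathcal A$ is not bounded in advance. In contrast, it is undecidable whether a two-clock automaton is equivalent to some one-clock automaton [17]. Example 3.15 shows that Lemma 4.4 already fails when $L$ is given with two clocks.

## 5 LEARNING NONDETERMINISTIC ONE-CLOCK TIMED AUTOMATA

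The teacher holds a one-clock language $L$, and the learner knows only $\Sigma$ and $\kappa$. A membership query asks whether a timed word is in $L$. An equivalence query submits a NOTA $\mathcal H$. The teacher either confirms it, which ends the learning, or returns a counterexample. A counterexample is *positive* if it lies in $L\setminus\mathcal L(\mathcal H)$ and *negative* if it lies in $\mathcal L(\mathcal H)\setminus L$. No information about resets is supplied.

### 5.1 Membership queries and symbolic residuals

A symbolic residual quantifies over infinitely many prefixes, but finitely many queries decide it.

**Lemma 5.1.** *Let $|\gamma|\le d$ and $x\in\mathrm{reg}(\gamma)$. Suppose that the delays of $v$ are multiples of $1/k$, and that $x$ is a multiple of $1/k$ or $\infty$. Then at most $((\kappa+2)k(d+1))^d$ membership queries decide whether $(x,v)\in Y_\gamma$.*

*Proof.* Query $uv$ for every $u\in[\![\gamma]\!]$ with final value $x$ whose delays are multiples of $1/(k(d+1))$ and at most $\kappa+1$. The number of such words is within the stated bound.

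To see that they suffice, let $u\in[\![\gamma]\!]$ be any word with final value $x$. Its ages have at most $d$ nonzero fractional parts. Between two consecutive multiples of $1/k$ there are $d$ points of the finer grid. So some deformation fixes all multiples of $1/k$ and moves the ages of $u$ onto the finer grid. It fixes $x$ and $v$.

Next, subtract an integer from each delay of the prefix that exceeds $\kappa+1$, so that it falls in $(\kappa,\kappa+1]$. The clock reaches $\infty$ during this delay either way. Neither change affects the paths followed or the final value $x$. As $L$ is a union of cells, membership of $uv$ is unchanged. ∎

Deformations act transitively on each region. Hence $[\![\gamma]\!]\subseteq L$ holds if and only if $(x,\epsilon)\in Y_\gamma$ for one chosen $x\in\mathrm{reg}(\gamma)$. Lemma 5.1 decides this with $k=2$.

### 5.2 Constructing a hypothesis

The learner works in rounds $d=0,1,2,\dots$. The hypothesis of round $d$ has the same locations, initial location and accepting locations as $\mathcal R_d(L)$. At the start of the round, it has every transition $(\gamma,\alpha,\gamma')$ with $\mathrm{reg}(\gamma')=\mathrm{reg}(\gamma\alpha)$. The learner then deletes transitions, maintaining the invariant that the hypothesis contains all transitions of $\mathcal R_d(L)$.

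### 5.3 Equivalence queries and counterexample processing

By the invariant, a positive counterexample is also rejected by $\mathcal R_d(L)$. It proves that $d$ is smaller than the depth, and the learner starts the next round. A negative counterexample is processed by binary search, following Rivest and Schapire [26].

**Lemma 5.2.** *From a negative counterexample of length $n$, the learner finds a transition of the hypothesis that is not in $\mathcal R_d(L)$. It uses at most $\lceil\log_2n\rceil$ tests of Lemma 5.1, with $k=n+1$.*

*Proof.* Deform the counterexample so that its delays are multiples of $1/(n+1)$. By invariance, the result $w=e_1\cdots e_n$ is still a negative counterexample. Take an accepting run of the hypothesis on $w$, with transitions $(\gamma_{i-1},\alpha_i,\gamma_i)$ and clock values $x_i\in\mathrm{reg}(\gamma_i)$.

Call $i$ *good* if $(x_i,e_{i+1}\cdots e_n)\in Y_{\gamma_i}$. The index $n$ is good because $\gamma_n$ is accepting. The index $0$ is not good because $w\notin L$. In particular, $n\ge1$. Binary search finds a good $i$ such that $i-1$ is not good. By Lemma 3.12, the transition $(\gamma_{i-1},\alpha_i,\gamma_i)$ is not in $\mathcal R_d(L)$. ∎

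### 5.4 Learning algorithm, correctness and complexity analysis

**Algorithm 1: NOTALearning**

```
input : the alphabet Σ and the constant κ
output: a NOTA recognizing the target language L
1  for d = 0, 1, 2, ... do
2      H ← the initial hypothesis of round d             // Section 5.2
3      repeat
4          submit H as an equivalence query
5          if the answer is yes then return H
6          if the counterexample is negative then
7              delete a refuted transition from H        // Lemma 5.2
8      until the counterexample is positive
```

**Theorem 5.3 (Correctness and complexity).** *Algorithm 1 learns every one-clock language $L$. Let $d$ be the depth of $L$, and let $h\ge2$ bound the lengths of the counterexamples. The algorithm makes $O(|\Gamma|^{2d+1})$ equivalence queries and*

$$O\Bigl(|\Gamma|^{2d+1}\,\bigl((\kappa+2)(h+1)(d+1)\bigr)^d\,\log h\Bigr)$$

*membership queries. For each fixed depth, both bounds are polynomial in $|\Sigma|$, $\kappa$ and $h$.*

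*Proof.* The depth is finite by Theorem 4.2, and Lemma 5.2 preserves the invariant. Round $j$ starts with at most $2|\Gamma|^j$ locations and $4|\Gamma|^{2j+1}$ transitions. Each equivalence query of the round, except the last, deletes a transition. So every round ends.

If round $d$ is reached, its hypotheses accept all of $L$, and no positive counterexample exists. The algorithm therefore returns by the end of that round, with an automaton confirmed by the teacher.

Summing over $j\le d$ bounds the equivalence queries. Each location costs one test of Lemma 5.1, and each negative counterexample costs $O(\log h)$ tests. All these tests have $k\le h+1$, which gives the second bound. ∎

All hypotheses have one clock. A teacher who holds a NOTA can therefore answer every query of the algorithm effectively [24].

## 6 A LOWER BOUND

The learner of [4] is polynomial in the size of a deterministic automaton for the target. We show that no learner with one-clock hypotheses has such a guarantee when deterministic timed automata are the measure, and that Theorem 5.3 must be exponential in the depth. We use the standard adversary method [6, 18], in which the teacher answers according to a language that no hypothesis can express.

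Fix $m\ge1$. Call a timed word *shaped* if its actions are $(a^{13}b^{13})^{4m}$. Group its $4m$ blocks into $m$ consecutive *layers* of four blocks. Within a block, index the $a$'s and the $b$'s by $\mathbb Z_{13}$. An index $j$ is a *defect* of the block if the $j$-th $b$ is not exactly one time unit after the $j$-th $a$.

The *line* of $j$ is $j+\{0,1,3,9\}\subseteq\mathbb Z_{13}$. The twelve nonzero differences of $\{0,1,3,9\}$ are distinct. So two different lines share exactly one point, and together they cover seven points.

A shaped word is *consistent* if both of the following hold.

- The four blocks of each layer $i$ have the same set $S_i$ of defects.
- For adjacent layers $i,i'$, the line of every $j\in S_i$ meets $S_{i'}$.

In a consistent word, either all $S_i$ are empty or none is.

Let $G$ contain the shaped words that are inconsistent or have no defects. For $p\in\mathbb Z_{13}^m$, let $G_p$ contain the shaped words that are inconsistent, together with those in which, for every $i$, the index $p_i$ is not a defect of the first block of layer $i$. Then $G\subseteq G_p$. Each word outside $G$ belongs to at most $12^m$ of the $13^m$ languages $G_p$.

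**Lemma 6.1.** *Every NOTA, whatever its size and constants, disagrees with $G$ on a shaped word.*

*Proof.* Choose a shaped word $w$ with positive delays and no defects, in which the only events at integer distance are the corresponding $a$'s and $b$'s. Here the start counts as an event. Then $w\in G$. If the NOTA rejects $w$, we are done. Otherwise, fix an accepting path that $w$ follows.

Call $j$ *pinned* in a block if the last reset before its $j$-th $b$ takes place at its $j$-th $a$. Each block has at most one pinned index. Let $T_i$ be the set of indices pinned in layer $i$, so $|T_i|\le4$.

Repeatedly add $j$ to $T_i$ whenever the line of $j$ is contained in $T_{i'}$ for an adjacent layer $i'$. A set of at most six points contains at most one line. By induction on the additions, each $T_i$ gains at most one index from each neighbouring layer, and its size stays at most six.

When this process ends, put $S_i=\mathbb Z_{13}\setminus T_i$. In every block of layer $i$, slightly postpone the $j$-th $b$ for each $j\in S_i$, leaving all other event times fixed. Every tested time difference that involves a moved event was non-integral. So, for a small enough shift, the new word follows the same path and is accepted. It is consistent and has the nonempty defect sets $S_i$, so it is not in $G$. ∎

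**Theorem 6.2 (Lower bound).** *Each $G_p$ has depth at most $104m$. It is recognized by a NOTA with $O(m)$ locations, and by a deterministic timed automaton with 13 clocks and $O(m)$ locations, both with $\kappa=1$. Every deterministic learner with one-clock hypotheses needs at least $(13/12)^m$ queries on some $G_p$, even if all counterexamples have length $104m$.*

*Proof.* One clock can test, in each block, whether one chosen index is a defect. An inconsistency is witnessed by such tests in one of two ways. Either two blocks of a layer differ on an index. Or $j$ is a defect in one layer, while the four points of its line are not defects in the four respective blocks of an adjacent layer. The condition involving $p$ also needs at most one test per block. A position counter and constant further memory therefore give the NOTA.

A deterministic automaton uses one clock per index and remembers the defects of the current and previous layers. For the depth, every word of $G_p$ follows a path of length $104m$ whose cell lies in $G_p$. The prefixes of this path form an accepting run of $\mathcal R_{104m}(G_p)$.

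Let the teacher answer membership queries according to $G$, and equivalence queries with the words of Lemma 6.1. Each answer excludes at most $12^m$ choices of $p$. After fewer than $(13/12)^m$ queries, some $G_p$ agrees with all answers, and no hypothesis has been confirmed. ∎

## 7 CONCLUSION AND DISCUSSION

We characterized the languages of nondeterministic one-clock timed automata as the unions of cells that have finite index. The proof produces a canonical residual automaton, even though there may be infinitely many symbolic residuals. It yields a learner for the class left open in [4], and it decides, for a given maximum constant, when alternation can be removed without adding clocks.

Three questions remain. First, the depth is obtained from a finite basis of a well-quasi-order, and we give no explicit bound on it in terms of the number of locations of the target. Second, Theorem 4.5 takes the maximum constant as input, and we do not know whether decidability persists when the NOTA may use arbitrary constants. Third, alternating one-clock languages have finite index without being unions of cells. It would be interesting to know whether finite index, together with invariance under region equivalence of words, characterizes them.
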